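# THE GLOWINSKI–LE TALLEC θ-SCHEME AS A TIME INTEGRATOR: EXACT CONVERGENCE CONDITIONS WITHOUT NONEXPANSIVITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The θ-scheme is derived from the initial value problem $z'+Az+Bz\ni0$, but its theory for monotone operators has concentrated on steady states. We ask when it approximates the trajectory. We treat the splittings $A=\alpha M$, $B=(1-\alpha)M+F$ in a Hilbert space, where $M$ is maximal monotone and $F$ is monotone and Lipschitz. The operators are independent of time, the step is constant, and the initial point lies in $\operatorname{dom}M$. First, we prove that the scheme converges on all such problems if and only if it is A-stable. Its worst-case order is then $2/3$ if $\theta=1-1/\sqrt2$ or $\alpha=1/2$, and $1/2$ otherwise. Second, when $M$ ranges over subdifferentials, the exact condition is $1/2\le\alpha\le1/(2-4\theta)$ and the order is one. This condition is weaker than A-stability and is not detected by quadratic functions. Finally, for $\theta<1/3$ the scheme can amplify perturbations exponentially in the number of steps, so in this range convergence holds without stability in the usual sense.

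*2020 Mathematics Subject Classification.* Primary: 65J08; Secondary: 47H05, 47J35, 65L20.

*Key words and phrases.* Splitting method, θ-scheme, nonlinear semigroup, A-stability, gradient flow, convergence rate.

## 1. Introduction

We study the numerical solution of the initial value problem

$$\frac{d}{dt}z+A(z)+B(z)\ni0,\qquad z(0)=z^0,\tag{1}$$

in a real Hilbert space $\mathcal H$, for splittings of the form

$$A=\alpha M,\qquad B=\beta M+F,\qquad \alpha\in(0,1],\quad\beta=1-\alpha.\tag{2}$$

Here $M$ is maximal monotone, $F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, and $z^0\in\operatorname{dom}M$. When $\alpha=1$, the term $\beta M$ is omitted. This case contains the setting of Ma and Liao [18], in which $A$ is arbitrary and $B$ is cocoercive. The case $F=0$ is the nonlinear version of the model on which the parameters of the scheme are traditionally tuned [12].

Let $\theta\in(0,1/2)$ and $\theta'=1-2\theta$, and let $\tau>0$ be the time step. Starting from $z^0$ and a given $\xi^0\in Mz^0$, the θ-scheme [7, 13] computes

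$$\begin{aligned}
\frac{z^{k+\theta}-z^k}{\theta\tau}+\alpha\xi^{k+\theta}+\beta\xi^k+Fz^k&=0,\\
\frac{z^{k+1-\theta}-z^{k+\theta}}{\theta'\tau}+\alpha\xi^{k+\theta}+\beta\xi^{k+1-\theta}+Fz^{k+1-\theta}&=0,\\
\frac{z^{k+1}-z^{k+1-\theta}}{\theta\tau}+\alpha\xi^{k+1}+\beta\xi^{k+1-\theta}+Fz^{k+1-\theta}&=0,
\end{aligned}\tag{3}$$

where $\xi^s\in Mz^s$, and $\xi^{k+1-\theta}$ is omitted if $\alpha=1$. Each line is one resolvent evaluation and has a unique solution. We say that the scheme *converges* on a problem if, for every $T>0$,

$$\mathcal E(\tau,T):=\max_{n\tau\le T}\|z^n-z(n\tau)\|\to0\qquad\text{as }\tau\to0.$$

Earlier work related to this property falls into two groups.

The first concerns the θ-scheme itself. For general monotone operators, the papers [15, 18, 23] fix $\tau$ and let $k\to\infty$. Their convergence theorems for cocoercive $B$ require $\theta\ge1/3$, which makes the iteration nonexpansive for small steps. This excludes the classical value

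$$\theta_*=1-1/\sqrt2\approx0.2929,$$

unless further assumptions are made; see [18, Remark 2]. As a time integrator, the scheme has been analyzed for linear models and for the Navier–Stokes equations [12, 16].

The second group concerns other discretizations of monotone evolution equations. Nonexpansive steps are covered by the product formulas of Brezis and Pazy [6], and the Douglas–Rachford and Peaceman–Rachford methods by Lions and Mercier [17]. The implicit Euler method has order $1/2$ in general [9] and order one for subdifferentials [19, 21]; Lipschitz perturbations are treated in [2]. For Runge–Kutta methods, the error bounds of [14] assume algebraic stability and a smooth solution. The recent papers [20, 22] obtain energy estimates under related conditions on the coefficients. For time-dependent operators, convergence independent of stiffness is closely tied to algebraic stability [10]. In the linear case A-stability suffices, and Brenner and Thomée [3] proved that a method of classical order $p$ has order $p/(p+1)$ for data in the domain of the operator.

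These results do not tell us for which $(\theta,\alpha)$ the scheme (3) solves the nonlinear problem from which it is derived. We answer this question for (2), with no smoothness assumption on $M$ or on the solution. The two relevant conditions are

$$\alpha=\tfrac12,\qquad\text{or}\qquad\alpha>\tfrac12\ \text{ and }\ \theta\ge\theta_*,\tag{C1}$$

$$\tfrac12\le\alpha\le\frac1{2-4\theta}.\tag{C2}$$

| Class of operators $M$ | Convergence on the whole class | Worst-case order |
|---|---|---|
| maximal monotone | if and only if (C1) | $2/3$ if $\theta=\theta_*$ or $\alpha=1/2$; otherwise $1/2$ |
| subdifferentials | if and only if (C2) | $1$ |

Condition (C1) is exactly A-stability. For $\alpha=1$, the two thresholds are $\theta\ge\theta_*$ and $\theta\ge1/4$. When $\theta<1/3$, the distance between two numerical solutions can grow by the factor $(\theta'/\theta)^n$ in $n$ steps, however small $\tau$ is. Our proofs therefore compare the stages of a single numerical solution with one another and with averages of the exact solution.

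Section 2 collects the basic inequalities. Sections 3 and 4 prove the error bounds for maximal monotone operators and for subdifferentials. Section 5 shows that the conditions and the orders are sharp, and Section 6 concludes.

## 2. Preliminaries

Throughout, $C$ and $c$ denote positive constants that depend only on $\theta$ and $\alpha$. We assume $\tau L\le1/4$ and set

$$N=M+F,\qquad K=\|\xi^0+Fz^0\|,\qquad\kappa=\alpha-\beta=\alpha^2-\beta^2 .$$

### 2.1. The exact solution

By [4, Lemme 2.4 and Théorème 3.1], $N$ is maximal monotone and (1) has a unique Lipschitz solution. This solution has a right derivative $-w(t)$ at every $t\ge0$, with $w(t)\in Nz(t)$ and $\|w(t)\|\le K$. Define

$$m(s,t)=\langle w(s)-w(t),z(s)-z(t)\rangle\ge0 .$$

**Lemma 2.1.** *For every $h>0$, the integral of $m$ over $\{s,t\ge0:\ |s-t|\le h\}$ is at most $h^3K^2/3$.*

*Proof.* For fixed $r\ge0$ and almost every $t$, we have $\frac d{dt}\|z(t+r)-z(t)\|^2=-2m(t+r,t)$. Hence $2\int_0^\infty m(t+r,t)\,dt\le r^2K^2$. Integrate over $r\in(0,h)$ and use the symmetry of $m$. □

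### 2.2. A reformulation of the θ-scheme

We call the successive points $z^0,z^\theta,z^{1-\theta},z^1,\dots$ *nodes*. To the node $z^s$ we attach the vector $u=\xi^s+Fz^s\in Nz^s$ and the following weights.

| Node | Implicit weight $a$ | Explicit weight $b$ | $a^2-b^2$ |
|---|---|---|---|
| $z^k$ | $\alpha\theta$ | $\beta\theta$ | $\kappa\theta^2$ |
| $z^{k+\theta}$ | $\alpha\theta$ | $\alpha\theta'$ | $\alpha^2(\theta^2-\theta'^2)$ |
| $z^{k+1-\theta}$ | $\beta\theta'$ | $\beta\theta$ | $\beta^2(\theta'^2-\theta^2)$ |

There is one exception. If $\alpha=1$, the nodes $z^{k+1-\theta}$ have zero weights; we call them *idle* and attach $u=0$ to them. All other nodes are *active*.

Let $y_1,\dots,y_4$ be consecutive nodes, with vectors $u_j$ and weights $a_j,b_j$. Put

$$c_j=a_j+b_j,\quad d_j=a_j^2-b_j^2,\quad S_j=\sum_{l\le j}c_l,\quad \ell_j=b_j+a_{j+1},\quad\Lambda_j(u)=b_ju_j+a_{j+1}u_{j+1}.$$

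Then $S_0=0$, $S_3=1$, and

$$D:=d_1+d_2+d_3=\kappa(2\theta^2-\theta'^2).\tag{4}$$

The factor $2\theta^2-\theta'^2$ has the sign of $\theta-\theta_*$. With $x_j=y_j+\tau a_ju_j$, each line of (3) takes the two equivalent forms

$$y_{j+1}=y_j-\tau\Lambda_j(u)+\varepsilon_j,\qquad x_{j+1}=x_j-\tau c_ju_j+\varepsilon_j,\tag{5}$$

where $\varepsilon_j=\pm\tau\alpha\ell_j(Fy_{j+1}-Fy_j)$. Since $\|\varepsilon_j\|\le\tau L\|y_{j+1}-y_j\|$, we obtain

$$\|\varepsilon_j\|\le\tfrac43\tau^2L\|\Lambda_j(u)\|\le\tfrac13\tau\|\Lambda_j(u)\|.\tag{6}$$

**Lemma 2.2.** *Let $t\ge0$ and $G\ge\|x_1-z(t)\|+\tau K$. Then*

$$\|x_j-z(t)\|+\|y_j-z(t)\|+\tau\|u_j\|\le CG\quad(j\le4),\qquad\|\varepsilon_j\|\le C\tau LG\quad(j\le3).$$

*Proof.* At an active node, monotonicity gives $\tau a_j\|u_j-w(t)\|\le\|x_j-z(t)-\tau a_jw(t)\|$. Thus, at every node,

$$\tau a_j\|u_j\|\le\|x_j-z(t)\|+2\tau K.$$

Suppose $\|x_j-z(t)\|\le CG$. Then $\tau\|u_j\|\le CG$, and (5)–(6) give

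$$\|x_{j+1}-z(t)\|\le CG+\tfrac13\|x_{j+1}-z(t)\|.$$

Induction proves the first estimate, and (6) gives the second. □

### 2.3. A discrete energy inequality

We group the nodes into *cycles* $k=0,1,\dots$ by taking as $y_1$ always $z^k$, always $z^{k+\theta}$, or always $z^{k+1-\theta}$. The node $y_4$ of one cycle is the node $y_1$ of the next. In every case $z^{k+1}$ is among the nodes $y_1,\dots,y_4$ of cycle $k$.

An *admissible choice* consists of such a grouping and numbers $\mu_1,\mu_2\ge0$, $\lambda\in[0,1]$, with $\mu_j=\lambda S_j=0$ whenever $y_j$ or $y_{j+1}$ is idle $(j=1,2)$. It defines two quadratic forms on $\mathcal H^3$:

$$\begin{aligned}P(u)&=2\sum_{j=1}^2\mu_j\langle u_j-u_{j+1},\Lambda_j(u)\rangle,\\ Q(u)&=\sum_{j=1}^3d_j\|u_j\|^2-P(u)+2\lambda\sum_{j=1}^2S_j\langle u_{j+1},\Lambda_j(u)\rangle.\end{aligned}\tag{7}$$

Neither form depends on an idle variable. Below, sums without limits run over the active indices in $\{1,2,3\}$.

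**Lemma 2.3.** *Let $Z_1,W_1,W_2,W_3\in\mathcal H$ with $\|W_j\|\le K$, and put*

$$Z_{j+1}=Z_j-\tau c_jW_j,\qquad\hat Y_j=Z_j-\tau a_jW_j,\qquad v_j=u_j-W_j.$$

*Let $t\ge0$ and $G=\|x_1-Z_1\|+\|Z_1-z(t)\|+\tau K$. For every admissible choice,*

$$\|x_4-Z_4\|^2-\|x_1-Z_1\|^2\le-2\tau\sum c_j\langle v_j,y_j-\hat Y_j\rangle-\tau^2\sum d_j\|v_j\|^2+\tau^2P(u)+C\tau LG^2,\tag{8}$$

*where $C$ may also depend on $\mu_1,\mu_2$.*

*Proof.* By (5),

$$x_j-Z_j=y_j-\hat Y_j+\tau a_jv_j,\qquad x_{j+1}-Z_{j+1}-\varepsilon_j=y_j-\hat Y_j-\tau b_jv_j.$$

Subtract the squared norms, sum over $j$, and bound the terms containing $\varepsilon_j$ by Lemma 2.2. This gives (8) without the term $\tau^2P(u)$.

If $\mu_j>0$, both $y_j$ and $y_{j+1}$ are active, so $\langle u_j-u_{j+1},y_j-y_{j+1}\rangle\ge0$. By (5) and Lemma 2.2, it follows that $\tau^2P(u)\ge-C\tau LG^2$. □

The next lemma fixes the choice in terms of $\theta$ and $\alpha$.

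**Lemma 2.4.** *In each of the following cases there is an admissible choice with the stated property.*

(i) *If $\alpha>1/2$ and $\theta>\theta_*$: $\lambda=0$ and $Q(u)\ge c\sum\|u_j\|^2$.*

(ii) *If $\alpha>1/2$ and $\theta=\theta_*$: $\lambda=0$ and $Q(u)\ge c\sum\|u_j-\bar u\|^2$, where $\bar u=\sum c_ju_j$.*

(iii) *If $\alpha=1/2$: $\lambda=0$ and $Q=0$.*

(iv) *If (C2) holds: $Q\ge0$, and the numbers $\gamma_j$ defined at the active nodes by*

$$c_j(\gamma_j-S_{j-1}-a_j)=(\lambda S_{j-1}+\mu_{j-1})\ell_{j-1}-\mu_j\ell_j,\qquad\mu_0=\mu_3=\ell_0=0,\tag{9}$$

*belong to $[0,1]$.*

*Proof.* We use three identities, which follow from $\alpha+\beta=1$:

$$\begin{aligned}
2\langle u-v,\beta u+\alpha v\rangle&=\|u\|^2-\|v\|^2-\kappa\|u-v\|^2,\\
2\langle v,\beta u+\alpha v\rangle&=2\|v\|^2+\beta(\|u\|^2-\|v\|^2-\|u-v\|^2),\\
2\alpha\beta\langle u-v,\alpha u+\beta v\rangle&=\alpha^2\|u\|^2-\beta^2\|v\|^2-\kappa\|\alpha u+\beta v\|^2.
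\end{aligned}\tag{10}$$

First, let $\theta<1/3$ and take $y_1=z^{k+1-\theta}$. Then $S_1=\beta(1-\theta)$, $S_2=S_1+\theta$, and $\Lambda_j(u)=\theta(\beta u_j+\alpha u_{j+1})$ for $j=1,2$. Both $d_1$ and $d_2$ are nonnegative. Set

$$E_1=d_1,\qquad E_2=d_1+d_2+2\lambda\theta S_1,\qquad\mu_j=E_j/\theta+\lambda\beta S_j.$$

The first two identities in (10) give

$$Q(u)=\big[D+2\lambda\theta(S_1+S_2)\big]\|u_3\|^2+\sum_{j=1}^2(\kappa E_j-2\lambda\beta^2\theta S_j)\|u_j-u_{j+1}\|^2.\tag{11}$$

We have $E_1>0$ if $y_1$ is active, and $E_2>0$ if $\kappa>0$. Taking $\lambda=0$ therefore proves (i)–(iii) for $\theta<1/3$.

For (iv), let $D_\pm=\max\{\pm D,0\}$ and define $\lambda$ by $2\lambda\theta(S_1+S_2)=D_-$. A direct computation gives

$$D+2\theta(S_1+S_2)=2\theta-\kappa\theta'=1-2\alpha\theta',$$

so (C2) implies $\lambda\le1$. The bracket in (11) equals $D_+$, and

$$2\lambda\beta^2\theta S_j\le\beta^2D_-\le\kappa\beta^2(\theta'^2-\theta^2)\le\kappa E_j.$$

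Hence $Q\ge0$. Solving (9), we find

$$\gamma_1=(1-\lambda)b_1,\qquad\gamma_2=(1-\lambda)(S_1+b_2),\qquad\gamma_3=1-a_3+\frac{D_+-\lambda a_3S_2}{c_3}.$$

The first two numbers lie in $[0,1]$. The third is nonnegative by (9), and it is at most one because $D_+\le\kappa\theta^2\le\alpha^2\theta(1-\theta)=a_3c_3$.

Second, let $\theta\ge1/3$ and $\lambda=0$, and put $\mu=\alpha\beta(\theta^2-\theta'^2)/\theta'$. Take $y_1=z^{k+\theta}$, $\mu_1=\mu$ and $\mu_2=0$. The last identity in (10) gives

$$Q(u)=\kappa(\theta^2-\theta'^2)\|\alpha u_1+\beta u_2\|^2+\kappa\theta^2\|u_3\|^2.$$

Equation (9) gives $\gamma_1=\kappa\theta+\beta\theta'$, $\gamma_2=2\alpha\theta+\beta\theta'$ and $\gamma_3=1-\beta\theta$. This proves (iii) and (iv).

Finally, to prove (i) for $\theta\ge1/3$, take $y_1=z^k$, $\lambda=0$, $\mu_1=\kappa\theta$ and $\mu_2=\mu$. By (10),

$$Q(u)\ge\kappa\theta^2(\|u_2\|^2+\kappa\|u_1-u_2\|^2).$$

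This suffices if $\beta=0$. If $\beta>0$, increasing $\mu_2$ by $\epsilon$ adds to $Q$ a form bounded below by $\epsilon\theta'\beta\|u_3\|^2-C\epsilon\|u_2\|^2$. The sum is positive definite for small $\epsilon>0$. □

**Remark 1.** The form $P$ compares two stages of the same numerical solution, which is possible because $N$ does not depend on time. For implicit Euler steps this comparison gives the familiar decrease of the residuals [5]. Combining such inequalities with nonnegative weights is the standard device of performance estimation [11].

## 3. Convergence analysis for maximal monotone operators

We now prove the first error bound.

**Theorem 3.1.** *Consider (1)–(3) with $M$ maximal monotone. Suppose that (C1) holds, $\tau\le T$ and $\tau L\le1/4$. Then*

(i) *$\mathcal E(\tau,T)\le Ce^{CLT}K\,T^{1/2}\tau^{1/2}$ if $\alpha>1/2$ and $\theta>\theta_*$;*

(ii) *$\mathcal E(\tau,T)\le Ce^{CLT}K\,T^{1/3}\tau^{2/3}$ if $\theta=\theta_*$ or $\alpha=1/2$.*

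*Proof.* We use the choice from Lemma 2.4(i)–(iii).

First, we average the exact solution. Fix a smooth probability density $\rho$ with compact support in $(0,1)$. For $h\ge\tau$, set

$$X(t)=\int\rho(s)z(t+hs)\,ds,\qquad Y(t)=\frac1\tau\int_t^{t+\tau}X(s)\,ds,\qquad W(t)=\frac{X(t)-X(t+\tau)}\tau.$$

Then $\|X^{(i)}\|\le CKh^{1-i}$ for $i=1,2,3$. The pair $(Y(t),W(t))$ is the average of $(z,w)$ against a probability density $\pi_t\le C/h$ supported in $[t,t+2h]$. If $u\in Ny$, averaging the inequality $\langle u-w(s),y-z(s)\rangle\ge0$ gives

$$\langle u-W(t),y-Y(t)\rangle\ge-\frac12\iint\pi_t(s)\pi_t(s')m(s,s')\,ds\,ds'.\tag{12}$$

Second, we assign a comparison time to each node. Write $P(u)=\sum_{j,l}P_{jl}\langle u_j,u_l\rangle$ with a symmetric matrix $(P_{jl})$. By (7), its entries sum to zero. At the active nodes put

$$\sigma_j=\sigma+S_{j-1}+a_j-\frac1{c_j}\sum_lP_{jl},$$

where the constant $\sigma=\sigma(\theta,\alpha)\ge0$ makes all $\sigma_j$ nonnegative. At an idle node put $\sigma_j=0$. Since $2c_j(S_{j-1}+a_j)=S_j^2-S_{j-1}^2+d_j$, we have

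$$\bar\sigma:=\sum c_j\sigma_j=\sigma+\frac{1+D}2.\tag{13}$$

In cycle $k$, apply Lemma 2.3 with $t=k\tau$ and

$$Z_1=\sum c_jX((k+\sigma_j)\tau),\qquad W_j=W((k+\sigma_j)\tau),$$

and put $Y_j=Y((k+\sigma_j)\tau)$. By the definition of $W$, the point $Z_4$ of one cycle is exactly the point $Z_1$ of the next. Let $e_k=x_1-Z_1$ and $G_k=\|e_k\|+hK$. Lemma 2.2, applied to the first four nodes and to cycle $k$, gives

$$G_0\le ChK,\qquad\|z^{k+1}-z((k+1)\tau)\|\le CG_k.\tag{14}$$

The densities used in cycle $k$ are supported in an interval $I_k=[k\tau,k\tau+Ch]$. Set $m_k=h^{-2}\iint_{I_k\times I_k}m$. Each point belongs to at most $Ch/\tau$ of these squares, so Lemma 2.1 implies

$$\tau\sum_{k\ge0}m_k\le Ch^2K^2.\tag{15}$$

Third, we estimate the right-hand side of (8). By (12), $\langle v_j,y_j-Y_j\rangle\ge-Cm_k$ at the active nodes. Moreover,

$$P(u)=P(v)+2\sum_{j,l}P_{jl}\langle v_j,W_l\rangle+P(W_1,W_2,W_3).$$

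The last term is at most $CK^2\tau/h$ by (7), because $\|W_j-W_{j+1}\|\le CK\tau/h$. Therefore

$$\|e_{k+1}\|^2-\|e_k\|^2\le-\tau^2Q(v)+2\tau\sum\langle v_j,\delta_j^k\rangle+Cr_k,\tag{16}$$

where

$$\delta_j^k=\tau\sum_lP_{jl}W_l-c_j(Y_j-\hat Y_j),\qquad r_k=\tau m_k+\frac{\tau^3K^2}h+\tau LG_k^2.$$

The defect $\delta_j^k$ is a fixed linear combination, with bounded coefficients, of values and averages of $X$ on $[k\tau,k\tau+C\tau]$. If $X$ is replaced by an affine function with slope $-\omega$, this combination equals

$$\tau\Big[\sum_lP_{jl}+c_j\big(\sigma_j+\tfrac12-\bar\sigma-S_{j-1}-a_j\big)\Big]\omega=-\tfrac12\tau c_jD\,\omega,$$

by (13). In particular it vanishes on constants, so $\|\delta_j^k\|\le C\tau K$. If $D=0$, it vanishes on all affine functions. Taylor's formula, applied to $X$ and to $X(\cdot+\tau)-X$, then gives

$$\|\delta_j^k\|\le\frac{C\tau^2K}h,\qquad\|\delta_j^{k+1}-\delta_j^k\|\le\frac{C\tau^3K}{h^2}.\tag{17}$$

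Finally, we sum (16) over $k\tau\le T$ in each of the three cases.

*Case $\alpha>1/2$, $\theta>\theta_*$.* Take $h=\tau$. By Lemma 2.4(i) and Young's inequality, the first two terms on the right of (16) have sum at most $C\tau^2K^2$. The discrete Gronwall inequality and (14)–(15) give $G_k^2\le Ce^{CLT}K^2T\tau$. This proves (i).

In the remaining cases $D=0$. We take $h=T^{1/3}\tau^{2/3}\ge\tau$, so that

$$T\tau^2/h=T^2\tau^4/h^4=h^2.\tag{18}$$

*Case $\alpha>1/2$, $\theta=\theta_*$.* Put $\delta^k=\sum\delta_j^k$ and $\bar v=\sum c_jv_j$. Lemma 2.4(ii) gives

$$-\tau^2Q(v)+2\tau\sum\langle v_j,\delta_j^k\rangle\le2\tau\langle\bar v,\delta^k\rangle+C\sum\|\delta_j^k\|^2.$$

By (5), $\tau\bar v=e_k-e_{k+1}+\varepsilon_1+\varepsilon_2+\varepsilon_3$. Hence (16), (17) and Lemma 2.2 imply

$$\|e_{k+1}+\delta^k\|^2\le\|e_k+\delta^k\|^2+Cr_k.$$

Set $H_k=\|e_k+\delta^k\|^2$. Young's inequality and the second estimate in (17) yield

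$$H_{k+1}\le\Big(1+\frac\tau T\Big)(H_k+Cr_k)+\frac{CT\tau^5K^2}{h^4}.$$

Here $H_0\le Ch^2K^2$ and $G_k^2\le C(H_k+h^2K^2)$. By Gronwall's inequality, (15) and (18), we get $G_k\le Ce^{CLT}hK$. Now (14) proves (ii) in this case.

*Case $\alpha=1/2$.* For any two consecutive nodes, $\Lambda_j(u)=\ell_j(u_j+u_{j+1})/2$. Monotonicity and (5)–(6) give

$$\|u_{j+1}\|^2-\|u_j\|^2\le\tfrac43\tau L\|u_j-u_{j+1}\|\,\|u_j+u_{j+1}\|\le\tfrac43\tau L(\|u_j\|^2+\|u_{j+1}\|^2).$$

Thus $\|u_{j+1}\|^2\le(1+4\tau L)\|u_j\|^2$, and $\|v_j\|\le Ce^{CLT}K$ in all cycles under consideration. Since $Q=0$, (17) bounds the first two terms on the right of (16) by $Ce^{CLT}\tau^3K^2/h$. Gronwall's inequality, (14), (15) and (18) complete the proof. □

**Remark 2.** Inequality (12) is an integral form of the transportation formula of [8]. The balance between the averaging error and the consistency error is the one behind the linear rates in [3]. The shifts $\sigma_j$ compensate for the lack of nonexpansivity: they cancel the first-order terms introduced by $P$.

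**Remark 3.** Part (ii) covers the usual parameters $\theta=\theta_*$, $\alpha=2-\sqrt2$. For $\theta=\theta_*$, $\alpha=1$ and $F=0$, it covers Alexander's two-stage diagonally implicit method [1], which is not algebraically stable.

## 4. Convergence analysis for subdifferentials

Let $M=\partial f$, where $f$ is closed, proper and convex. The operator $F$ need not be a gradient. Function values now allow us to choose the comparison points independently of the comparison velocities.

**Theorem 4.1.** *Consider (1)–(3) with $M=\partial f$. Suppose that (C2) holds and $\tau L\le1/4$. Then*

$$\mathcal E(\tau,T)\le Ce^{CLT}K\tau.$$

*In particular, if $F=0$, then $\sup_{n\ge0}\|z^n-z(n\tau)\|\le CK\tau$ for every $\tau>0$.*

*Proof.* We use the choice from Lemma 2.4(iv).

First, for $\sigma\in[0,\tau]$, set $t_k=\sigma+k\tau$ and

$$m_k=\frac1\tau\int_{t_k}^{t_{k+1}}\big[m(t_k,s)+m(t_{k+1},s)\big]ds.$$

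By Lemma 2.1, the integral of $\tau\sum_km_k$ with respect to $\sigma$ is at most $\tau^3K^2/3$. We can therefore fix $\sigma$ so that

$$\tau\sum_{k\ge0}m_k\le\tau^2K^2/3.\tag{19}$$

In cycle $k$, apply Lemma 2.3 with $t=t_k$ and

$$Z_1=z(t_k),\qquad W_1=W_2=W_3=\omega:=\frac1\tau\int_{t_k}^{t_{k+1}}w(s)\,ds.$$

Then $Z_4=z(t_{k+1})$. Put $e_k=x_1-Z_1$ and $G_k=\|e_k\|+\tau K$, so that (14) holds with $h=\tau$. At the active nodes define

$$Y_j=(1-\gamma_j)z(t_k)+\gamma_jz(t_{k+1})=\hat Y_j-\tau(\gamma_j-S_{j-1}-a_j)\omega.\tag{20}$$

Second, let $\phi=f+\langle Fz(t_k),\cdot\rangle$, and consider the convex function

$$\psi(y)=\phi(y)-\frac1\tau\int_{t_k}^{t_{k+1}}\big[\phi(z(s))+\langle w(s),y-z(s)\rangle\big]ds.$$

The points $y_j$, $Y_j$ and $z(s)$, $s\in[t_k,t_{k+1}]$, lie within distance $CG_k$ of $z(t_k)$. Let $y,y'$ be two of these points and $u\in Ny$. Since $u-Fy+Fz(t_k)\in\partial\phi(y)$,

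$$\phi(y')\ge\phi(y)+\langle u,y'-y\rangle-CLG_k^2.\tag{21}$$

Averaging (21) with $(y,u)=(z(s),w(s))$ gives $\psi(y_j)\ge-CLG_k^2$. Next, apply (21) with $(y,u)=(z(t),w(t))$ and $y'=z(s)$, for $t=t_k$ and $t=t_{k+1}$. This bounds $\psi(z(t_k))$ and $\psi(z(t_{k+1}))$ above by $m_k+CLG_k^2$. As $\gamma_j\in[0,1]$, the same bound holds for $\psi(Y_j)$.

The function $\phi-\psi$ is affine with gradient $\omega$. Thus (21) at an active node gives

$$\langle v_j,y_j-Y_j\rangle\ge\psi(y_j)-m_k-CLG_k^2.$$

For two consecutive active nodes, (21), (5) and Lemma 2.2 similarly give

$$\psi(y_j)-\psi(y_{j+1})\ge\tau\langle v_{j+1},\Lambda_j(u)\rangle-CLG_k^2.$$

Omitting terms with zero coefficient, we also have the identity

$$\sum c_j\psi(y_j)=\lambda\sum_{j=1}^2S_j\big[\psi(y_j)-\psi(y_{j+1})\big]+\lambda\psi(y_3)+(1-\lambda)\sum c_j\psi(y_j).$$

The node $y_3$ is active for the choices in Lemma 2.4(iv). Since $0\le\lambda\le1$, we conclude that

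$$\sum c_j\langle v_j,y_j-Y_j\rangle\ge\lambda\tau\sum_{j=1}^2S_j\langle v_{j+1},\Lambda_j(u)\rangle-m_k-CLG_k^2.\tag{22}$$

Finally, insert (20) and (22) into (8), and use

$$u_j-u_{j+1}=v_j-v_{j+1},\qquad\Lambda_j(u)=\Lambda_j(v)+\ell_j\omega.$$

The coefficient of $2\tau^2\langle v_j,\omega\rangle$ is

$$c_j(\gamma_j-S_{j-1}-a_j)-(\lambda S_{j-1}+\mu_{j-1})\ell_{j-1}+\mu_j\ell_j,$$

which vanishes by (9). The terms quadratic in $v$ add up to $-\tau^2Q(v)\le0$. Hence

$$\|e_{k+1}\|^2\le\|e_k\|^2+2\tau m_k+C\tau LG_k^2.$$

The theorem follows from (19), Gronwall's inequality and (14). □

**Remark 4.** This is the order known for the implicit Euler method [19, 21]. Here it holds even when the scheme is not A-stable, for example when $\alpha=1$ and $1/4\le\theta<\theta_*$.

## 5. Sharpness of the results

All examples in this section have $F=0$. We first show how one growing orbit produces a fixed problem on which the scheme fails to converge.

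**Lemma 5.1.** *Let $M_0$ be maximal monotone with $0\in M_0(0)$. Suppose that (3), with $M=M_0$ and $\tau=1$, has an orbit whose norms $\|z^n\|$ grow exponentially. Then there is a problem (1)–(2) for which $\mathcal E(1/n,1)\to\infty$. If $M_0$ is a subdifferential, so is the operator of this problem.*

*Proof.* Let $(z_*,\xi_*)$ be the initial pair of the orbit. On the Hilbert sum of countably many copies of the space, take

$$M=\bigoplus_{n\ge1}n^{-1}M_0(n^2\,\cdot),\qquad z^0=(n^{-2}z_*)_n,\qquad\xi^0=(n^{-1}\xi_*)_n.$$

The operator $M$ is maximal monotone, because the component resolvents are nonexpansive and fix zero. For $\tau=1/n$, the $n$th component of the numerical solution is $n^{-2}$ times the given orbit. Hence the numerical solution at time one tends to infinity in norm.

If $M_0=\partial f_0$, normalized by $f_0(0)=0$, then $f_0\ge0$ and $M$ is the subdifferential of $x\mapsto\sum_nn^{-3}f_0(n^2x_n)$. □

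### 5.1. Linear problems

Let $M$ be multiplication by $\zeta/\tau$ on $\mathbb C\cong\mathbb R^2$, where $\operatorname{Re}\zeta\ge0$. Then $z^n=R(\zeta)^nz^0$, with

$$R(\zeta)=\prod_{j=1}^3\frac{1-b_j\zeta}{1+a_j\zeta}.$$

The scheme is *A-stable* if $|R|\le1$ on this half-plane. Near zero,

$$\log R(\zeta)=-\zeta+\frac D2\zeta^2-D_3\zeta^3+O(\zeta^4),\qquad D_3=\frac13\sum(a_j^3+b_j^3)\in(0,\tfrac13].\tag{23}$$

**Lemma 5.2.** *For every fixed $(\theta,\alpha)$ to which they apply, the exponents of $\tau$ in Theorems 3.1 and 4.1 cannot be increased.*

*Proof.* Let $T=1$, $\tau=1/n$ and $z^0=\tau/\zeta$, so that $K=1$. For Theorem 3.1, put $p=1$ if $D>0$ and $p=2$ if $D=0$, and take $\zeta=\mathrm i\,n^{-1/(p+1)}$. By (23), $R(\zeta)^ne^{n\zeta}$ tends to $e^{-D/2}$ or $e^{\mathrm iD_3}$, respectively. Neither limit equals one. The error at time one is therefore at least $c\tau^{p/(p+1)}$ for large $n$.

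For Theorem 4.1, fix a real $\zeta>0$ with $R(\zeta)\ne e^{-\zeta}$. The error after one step is a positive constant times $\tau$. □

### 5.2. A convex problem with an exponentially growing orbit

The upper bound in (C2) requires a nonlinear example. We start from a scalar orbit of period two and let it spread over a growing interval. A small second component supplies the strict inequalities needed for convex interpolation.

**Theorem 5.3.** *Suppose $\alpha\theta'>1/2$. There is a closed convex function $f\ge0=f(0)$ on $L^2(0,\infty)\times\ell^2$ for which (3), with $M=\partial f$, $F=0$ and $\tau=1$, has an exponentially growing orbit.*

*Proof.* Order the nodes as in the first part of Lemma 2.4, so that $y_2$ is the node with integer index. The hypothesis implies $\theta<1/4$. Thus $b_3=\alpha\theta'>1/2$ and $b_3>2a_3$. The indices $j,l$ of $u$ and $y$ below are always active.

First, choose positive numbers $\bar u_j$ close to one and strictly decreasing in $j$. Put

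$$\bar x_1=\tfrac12\sum c_j\bar u_j,\qquad\bar x_{j+1}=\bar x_j-c_j\bar u_j,\qquad\bar y_j=\bar x_j-a_j\bar u_j,$$

with $\bar x_2=\bar x_1$ if the first node is idle. Then $\bar x_4=-\bar x_1$, and the $\bar y_j$ are strictly decreasing. They are positive, because $\bar y_3$ is close to $b_3-1/2$.

Consequently there is an even, strictly convex $C^1$ function $\varphi$ on $\mathbb R$ with $\varphi(0)=0$ and $\varphi'(\bar y_j)=\bar u_j$. Its conjugate $\varphi^*$ is nonnegative, and $\varphi(\bar y_j)>0$. By the Fenchel–Young inequality,

$$g_{lj}:=\max\{0,\ \bar u_l\bar y_j-\varphi^*(\bar u_l)\}\le\varphi(\bar y_j),\quad\text{with equality exactly when }l=j.\tag{24}$$

Second, let $\chi_j=1-\nu S_{j-1}$, where $\nu\in(0,1)$ is so small that

$$b_3\chi_3^2-a_3>a_3\chi_3.\tag{25}$$

This is possible since $b_3>2a_3$. Let $(\eta_k)_{k\ge0}$ be the standard basis of $\ell^2$. For $\epsilon\in(0,1)$ and $\Gamma\in(1,2)$, define

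$$x_j^k=\big((-1)^k\bar x_j\mathbf 1_{(0,\Gamma^k)},\ \epsilon\Gamma^{k/2}\chi_j\eta_k\big)\quad(j=1,2,3),\qquad x_4^k=x_1^{k+1},$$

$$u_j^k=(x_j^k-x_{j+1}^k)/c_j,\qquad y_j^k=x_j^k-a_ju_j^k.$$

These sequences satisfy (5) with $\tau=1$ and $\varepsilon_j=0$. It remains to find $f$ with $u_j^k\in\partial f(y_j^k)$.

On $(0,\Gamma^k)$, the first components of $u_j^k$ and $y_j^k$ equal $(-1)^k\bar u_j$ and $(-1)^k\bar y_j$. They are uniformly bounded on $(\Gamma^k,\Gamma^{k+1})$ and vanish beyond it. Hence the first components contribute

$$\Gamma^{\min\{n,k\}}\big[(-1)^{n+k}\bar u_l\bar y_j+O(\Gamma-1)\big]$$

to $\langle u_l^n,y_j^k\rangle$.

The second components contribute $\epsilon^2\Gamma^k[q_{lj}(n-k)+O(\Gamma-1)]$. Here $q_{lj}$ is obtained by setting $\epsilon=\Gamma=1$, and it vanishes outside $\{-1,0,1\}$. All $O$-terms are uniform in $n$ and $k$. For $j<3$, the only nonzero value of $q_{jj}$ is $q_{jj}(0)=\nu(\chi_j-a_j\nu)>0$. For $j=3$,

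$$c_3^2q_{33}(0)=b_3\chi_3^2-a_3,\qquad c_3^2q_{33}(1)=a_3\chi_3,\qquad c_3^2q_{33}(-1)=-b_3\chi_3.$$

By (25), for every active $j$,

$$q_{jj}(0)>\max_{i\ne0}q_{jj}(i)\ge0.\tag{26}$$

Finally, consider the affine functions $f_l^n(x)=\langle u_l^n,x\rangle-\Gamma^n\varphi^*(\bar u_l)$. The preceding formulas give

$$\begin{aligned}\Gamma^{-k}f_l^n(y_j^k)&\le g_{lj}+\epsilon^2q_{lj}(n-k)+O(\Gamma-1),\\ \Gamma^{-k}f_j^k(y_j^k)&=\varphi(\bar y_j)+\epsilon^2q_{jj}(0)+O(\Gamma-1).\end{aligned}$$

Choose $\epsilon$ small, and then $\Gamma$ close to one. Using (24) when $l\ne j$ and (26) when $l=j$, $n\ne k$, we obtain

$$f_j^k(y_j^k)\ge\max\{0,f_l^n(y_j^k)\}\qquad\text{for all }j,l,k,n.$$

Set $f=\max\{0,\sup_{l,n}f_l^n\}$. This function is closed and convex, with $f\ge0=f(0)$. Each $f_j^k$ supports $f$ at $y_j^k$, so $u_j^k\in\partial f(y_j^k)$.

Since each substep of (3) has a unique solution, the scheme started from $(y_2^0,u_2^0)$ produces $z^k=y_2^k$. Therefore $\|z^k\|\ge\bar y_2\Gamma^{k/2}$. □

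We can now state the classification.

**Theorem 5.4.** *Fix $\theta\in(0,1/2)$ and $\alpha\in(0,1]$. Consider (1)–(3) on arbitrary real Hilbert spaces, with $F$ monotone and Lipschitz and $\xi^0\in Mz^0$.*

(i) *The scheme converges on every such problem with $M$ maximal monotone if and only if (C1) holds. This condition is equivalent to A-stability.*

(ii) *The scheme converges on every such problem with $M$ a subdifferential if and only if (C2) holds.*

*Proof.* Sufficiency follows from Theorems 3.1 and 4.1.

By Lemma 5.1, convergence for all maximal monotone operators implies A-stability. As $\zeta\to+\infty$ along the real axis, $|R(\zeta)|\to\beta/\alpha$. Thus A-stability requires $\alpha\ge1/2$. By (23), $\log|R(\mathrm it)|=-Dt^2/2+O(t^4)$, so it also requires $D\ge0$. In view of (4), these two requirements are (C1). This proves (i).

Real values $\zeta>0$ correspond to subdifferentials, so $\alpha\ge1/2$ is also necessary in (ii). The necessity of $\alpha\theta'\le1/2$ follows from Theorem 5.3 and Lemma 5.1. □

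**Remark 5.** For $\alpha=1$ and $r=\theta'/\theta$, the range of $R$ on $[0,\infty)$ is $[-r^2/(4+4r),1]$. Quadratic functions therefore suggest the condition $\theta\ge(2-\sqrt2)/4\approx0.146$. The true threshold for convex functions is $1/4$.

### 5.3. Exponential sensitivity to the initial point

Our last example explains why the results for $\theta<1/3$ cannot be obtained by propagating local errors with a Lipschitz bound for the numerical solution.

**Proposition 5.5.** *Let $\theta<1/3$, $\alpha\in(0,1]$, $0<\tau\le1$ and $n\ge1$. There are a convex function $f$ on $\mathbb R^2$ and two orbits of (3) for $M=\partial f$, $F=0$, with the same unit vector $\xi^0$, such that*

$$\|z^n-\tilde z^n\|=(\theta'/\theta)^n\|z^0-\tilde z^0\|>0.$$

*Proof.* Run (3) on $\mathbb R$ with $M=I$ and $z^0=1$. Its nodes are positive and strictly decreasing. Denote its nodes $z^{k+\theta}$ by $p_k$, and set

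$$f(s,t)=\max\Big\{\frac{s^2}2,\ \max_{k<n}\Big(p_ks-\frac{p_k^2}2\Big)+|t|\Big\}.$$

Then $\partial f(p_k,0)=\{p_k\}\times[-1,1]$ for $k<n$, while $f=s^2/2$ near every other point of the first axis.

Start from $z^0=(1,\epsilon)$ and $\xi^0=(1,0)$, with $\epsilon$ small. The first coordinate follows the scalar orbit. In (5), the second coordinate of $x_j$ is multiplied by $-\theta'/\theta$ at each node $z^{k+\theta}=(p_k,0)$, and it is unchanged at the other nodes. Hence $z^n=(R(\tau)^n,(-\theta'/\theta)^n\epsilon)$. Comparing with $\epsilon=0$ proves the claim. □

## 6. Conclusion

For the splittings (2), we have determined exactly when the θ-scheme approximates the underlying evolution, and at what worst-case rate. Linear A-stability is necessary and sufficient for maximal monotone operators. For subdifferentials the admissible region is larger, and its additional boundary comes from a nonlinear instability. When $\alpha>1/2$, the classical value $\theta=1-1/\sqrt2$ is both the smallest value that works for all maximal monotone operators and the only one with order above $1/2$. Variable steps, time-dependent operators, and pairs of unrelated unbounded operators are not covered by this analysis.

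## REFERENCES

[1] R. Alexander, Diagonally implicit Runge–Kutta methods for stiff O.D.E.'s, *SIAM J. Numer. Anal.*, 14 (1977), 1006–1021.

[2] J. Bastien and M. Schatzman, Numerical precision for differential inclusions with uniqueness, *M2AN Math. Model. Numer. Anal.*, 36 (2002), 427–460.

[3] P. Brenner and V. Thomée, On rational approximations of semigroups, *SIAM J. Numer. Anal.*, 16 (1979), 683–694.

[4] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[5] H. Brezis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.*, 29 (1978), 329–345.

[6] H. Brezis and A. Pazy, Convergence and approximation of semigroups of nonlinear operators in Banach spaces, *J. Funct. Anal.*, 9 (1972), 63–74.

[7] M. O. Bristeau, R. Glowinski and J. Périaux, Numerical methods for the Navier–Stokes equations. Applications to the simulation of compressible and incompressible viscous flows, *Comput. Phys. Rep.*, 6 (1987), 73–187.

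[8] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, ε-enlargements of maximal monotone operators: Theory and applications, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, 25–43.

[9] M. G. Crandall and T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, *Amer. J. Math.*, 93 (1971), 265–298.

[10] K. Dekker, J. F. B. M. Kraaijevanger and J. Schneid, On the relation between algebraic stability and B-convergence for Runge–Kutta methods, *Numer. Math.*, 57 (1990), 249–262.

[11] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: A novel approach, *Math. Program.*, 145 (2014), 451–482.

[12] R. Glowinski, Finite element methods for incompressible viscous flow, in *Handbook of Numerical Analysis, Vol. IX*, North-Holland, Amsterdam, 2003.

[13] R. Glowinski and P. Le Tallec, *Augmented Lagrangian and Operator-Splitting Methods in Nonlinear Mechanics*, SIAM, Philadelphia, 1989.

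[14] E. Hansen, Runge–Kutta time discretizations of nonlinear dissipative evolution equations, *Math. Comp.*, 75 (2006), 631–640.

[15] S. Haubruge, V. H. Nguyen and J. J. Strodiot, Convergence analysis and applications of the Glowinski–Le Tallec splitting method for finding a zero of the sum of two maximal monotone operators, *J. Optim. Theory Appl.*, 97 (1998), 645–673.

[16] P. Klouček and F. S. Rys, Stability of the fractional step θ-scheme for the nonstationary Navier–Stokes equations, *SIAM J. Numer. Anal.*, 31 (1994), 1312–1335.

[17] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, 16 (1979), 964–979.

[18] Y. Ma and L.-Z. Liao, The Glowinski–Le Tallec splitting method revisited: A general convergence and convergence rate analysis, *J. Ind. Manag. Optim.*, 17 (2021).

[19] R. H. Nochetto, G. Savaré and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, *Comm. Pure Appl. Math.*, 53 (2000), 525–589.

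[20] A. E. Ramirez and A. J. Salgado, Bochner stability for B-stable DIRK schemes, preprint, arXiv:2608.27210, 2026.

[21] J. Rulla, Error analysis for implicit approximations to solutions to Cauchy problems, *SIAM J. Numer. Anal.*, 33 (1996), 68–87.

[22] A. J. Salgado and I. Tomas, Diagonally implicit Runge–Kutta schemes: Discrete energy-balance laws and compactness properties, arXiv:2205.13032, 2022.

[23] P. T. Vuong and J. J. Strodiot, The Glowinski–Le Tallec splitting method revisited in the framework of equilibrium problems in Hilbert spaces, *J. Global Optim.*, 70 (2018), 477–495.
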